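\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm}
\DeclareMathOperator{\VAR}{var}
\DeclareMathOperator{\TR}{Tr}
\DeclareMathOperator{\SPAN}{span}
\DeclareMathOperator{\DIV}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Problem}{Problem}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{\huge Deep Structured Teams with Nonlinear Fully Actuated Agents: When Finitely Many Shared Signals Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear quadratic deep structured team, a few shared averages allow any number of agents to attain the centralized optimum. This paper studies the converse. We consider identical, fully actuated agents with smooth nonlinear drift and local costs, and a quadratic control cost matched to an additive noise. They are coupled by one fixed strictly convex cost on the averages of finitely many smooth features, subject to growth and integrability conditions. Strategies are memoryless and must be exactly optimal from every initial time and state. We first prove that if the infinite-population optimal strategy depends on the population through any continuous finite-dimensional statistic, linear or not, then the features are polynomials of degree at most two. When the mean state is among the coupled averages, two complete classifications follow. A fixed finite family of shared averages is optimal for infinitely many population sizes if and only if a gauge transformation makes the model triangular, with a linear equivariant block driving a second block quadratically. In that case, the first and second moments suffice for every population size. If the drift is linear plus a gradient, then some finite-dimensional statistic suffices for the infinite population if and only if the features and one explicit potential are quadratic, whatever the terminal cost. In particular, there are scalar infinite-population teams for which two shared numbers suffice but no fixed finite family of averages does.
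\end{abstract}

\begin{IEEEkeywords}
Large-scale systems, stochastic control, team theory, sufficient statistics, gauge transformation.
\end{IEEEkeywords}

\section{Introduction}

Power grids, markets and robot fleets are operated by many agents who cannot exchange their full states. A common remedy is to broadcast a few aggregate signals and let each agent combine them with its own state. For linear quadratic models, this can be done at no loss. Huang, Caines and Malham\'e obtained asymptotically optimal strategies from the mean field~\cite{HCM}, and Arabneydi and Mahajan showed that sharing the empirical mean is exactly optimal for every population size~\cite{AM}. Arabneydi and Aghdam extended this to \emph{deep structured teams}, in which several weighted averages, called deep states, are shared~\cite{AA}. They motivate their model by equivariance and solve it by a gauge transformation. They also compare the optimal system with a neural network, which suggests that nonlinear features might extend the solution to much richer models.

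This raises the question of which teams can be solved by finitely many shared signals. Related questions of exact and approximate aggregation have a long history in economics~\cite{Gorman,KS}. In mean-field theory, the answers known to us are sufficient conditions. Balata et al.\ identify a class of McKean--Vlasov problems that reduce to finite dimension~\cite{Balata}. Lasry, Lions and Seeger reduce deterministic mean-field games to finitely many generalized moments when the Hamiltonian preserves the span of the features, and give power-like and quadratic examples~\cite{LLS}. These results leave open whether another model, with a suitable cost, could be solved by additional features or by a nonlinear statistic.

We answer this question for fully actuated agents with matched noise and a strictly convex coupling cost. No closure condition is assumed, and the only input is that the shared signal suffices for \emph{one} given cost. This already forces the coupling features to be quadratic. When the mean is one of the coupled averages, we determine all models for which deep-state sharing is optimal for large populations. Each of them has, after a gauge transformation, a continuous equivariance, and some of them have dynamics that no gauge transformation makes linear. When, in addition, the drift is linear plus a gradient, we determine all models that admit a finite-dimensional sufficient statistic of any form. This second class is strictly larger than the first.

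The closest earlier theory is that of finite-dimensional filters. There, one classifies the Lie algebra generated by the filtering equation~\cite{BC}. If it is finite-dimensional, its functions are quadratic by a theorem of Ocone~\cite{Ocone}, and the maximal-rank case leads to drifts and potentials of the Bene\v{s} and Yau types~\cite{Benes,YH}. From this theory we borrow the gauge transformation, the curl of the drift, the potential $\eta$ below, and the use of brackets. Generating constant directions by double brackets is also standard for polynomial control systems~\cite{JK}. However, the filtering theorems do not apply here. Our hypothesis concerns one optimal strategy, and it does not make the corresponding Lie algebra finite-dimensional.

Section~\ref{sec:structure} defines triangular systems and states two structural results. Section~\ref{sec:problem} formulates the problems. Arbitrary statistics are treated in Section~\ref{sec:stat} and deep-state sharing in Section~\ref{sec:dss}. Section~\ref{sec:examples} gives three examples, and Section~\ref{sec:conclusion} concludes.

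\subsection*{Notation}
Smooth means $C^\infty$, and \emph{quadratic} means polynomial of degree at most two. The homogeneous part of degree $k$ of a polynomial $g$ is $g^{(k)}$. The symbols $\nabla$, $\Delta$ and $\partial_i$ act on the state $x\in\R^d$, except in $\nabla F_t$ and $\nabla^2F_t$. The set of finitely supported probability measures on $\R^d$ is $\mathcal M$, and $\langle\mu,g\rangle:=\int g\,d\mu$. For paths on $[t,T]$, $(\cdot,\cdot)$ and $\|\cdot\|$ denote the $L^2$ inner product and norm. The span of a vector-valued function is the span of its components.

\section{Gauge-equivalent and triangular systems}\label{sec:structure}

An agent is described by a drift $b:\R^d\to\R^d$, a local cost $q:\R^d\to\R$ and features $\psi:\R^d\to\R^r$, all smooth. Let $\E^b_{t,x}$ be the expectation for the uncontrolled diffusion $dX_s=b(X_s)ds+dw_s$, $X_t=x$, where $w$ is a standard Brownian motion.

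\begin{Definition}[Gauge transformation]
The gauge transformation by a smooth function $g$ replaces $(b,q)$ with
\begin{equation*}
b^g:=b-\nabla g,\qquad q^g:=q+\tfrac12\Delta g+b\cdot\nabla g-\tfrac12|\nabla g|^2 .
\end{equation*}
\end{Definition}

This transformation measures the action relative to the local feedback $-\nabla g$. It differs from the change of variables that carries the same name in~\cite{AA}. If neither $b$ nor $b^g$ leads to explosion, It\^o's formula and Girsanov's theorem give, for every nonnegative path functional $G$,
\begin{equation}\label{eq:gauge}
\E^b_{t,x}\big[G\,e^{-\int_t^Tq(X_s)ds-g(X_T)}\big]=e^{-g(x)}\,\E^{b^g}_{t,x}\big[G\,e^{-\int_t^Tq^g(X_s)ds}\big].
\end{equation}

\begin{Definition}[Triangular system]
The triple $(b,q,\psi)$ is triangular if there is an orthogonal splitting $x=(y,z)$, in which either block may be absent, such that:
\begin{itemize}
\item the $y$-component of $b$ is an affine function of $y$ alone;
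\item the $z$-component of $b$, the cost $q$ and the features $\psi$ are each a quadratic function of $y$ plus a linear function of $z$.
\end{itemize}
\end{Definition}

\subsection{Some structural results}

\begin{Proposition}[Equivariance]\label{prop:equi}
Let $(b,q,\psi)$ be triangular, and let $X^i=(y^i,z^i)$, $i=1,\ldots,n$, be independent uncontrolled diffusions. The dynamics of $(y^1,\ldots,y^n)$ are equivariant in law under every orthogonal transformation of the agent index that fixes $(1,\ldots,1)$. The law of the process $\sum_i(y^i,\,y^i(y^i)^\intercal,\,z^i)$ depends only on its initial value.
\end{Proposition}
\begin{proof}
See Appendix~\ref{app:equi}.
\end{proof}

The second statement is an instance of the familiar additivity of affine processes~\cite{DFS}. The next result resembles Ocone's theorem, but its hypothesis involves no second-order operator.

\begin{Proposition}[Gradient products]\label{prop:gamma}
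Let $\mathcal A$ be a finite-dimensional real space of smooth functions on $\R^d$ that contains the constants. If $\nabla g\cdot\nabla g'\in\mathcal A$ for all $g,g'\in\mathcal A$, then every member of $\mathcal A$ is quadratic.
\end{Proposition}
\begin{proof}
See Appendix~\ref{app:gamma}.
\end{proof}

\section{Problem formulation}\label{sec:problem}

Consider $n$ agents with states and actions in $\R^d$, driven by independent standard Brownian motions:
\begin{equation*}
dx^i_s=\big(b(x^i_s)+u^i_s\big)ds+dw^i_s .
\end{equation*}
Let $\bar\psi_s:=\frac1n\sum_i\psi(x^i_s)$. From an initial time $t\in[0,T)$, the team minimizes the expectation of
\begin{equation*}
J:=\sum_{i=1}^n\Big(h(x^i_T)+\int_t^T\big(\tfrac12|u^i_s|^2+q(x^i_s)+F_s(\bar\psi_s)\big)ds\Big).
\end{equation*}
Full actuation is also implied by~\cite[Assumption 1(b)]{AA}. In addition, our noise is \emph{matched} to the control cost, meaning that both are isotropic in the same coordinates.

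Let $\mathcal K$ be the closed convex hull of $\psi(\R^d)$. For a continuous path $p:[t,T]\to\R^r$, define
\begin{equation*}
\Phi^p_t(X):=h(X_T)+\int_t^T\big(q(X_s)+p_s\cdot\psi(X_s)\big)ds .
\end{equation*}

\begin{Assumption}\label{ass:main}
\begin{itemize}
\item[(a)] The functions $b,q,h,\psi$ are smooth, and $q,h,\psi$ grow at most polynomially. The uncontrolled diffusion does not explode, and every moment of $\sup_{t\le s\le T}|X_s|$ is bounded for $X_t$ in bounded sets.
\item[(b)] The function $F_s(m)$ and all its derivatives in $m$ are continuous on $[0,T]\times\R^r$, and $0\prec\nabla^2F_s\preceq L\mathbf I$ for a constant $L$.
\item[(c)] There is an open convex set $\mathcal P\subseteq\R^r$ that contains $\nabla F_s(\mathcal K)$ for all $s$, such that $\E^b_{t,x}[e^{-2\Phi^p_t}]$ is bounded, uniformly in $t$, when $x$ ranges over a bounded set and $p\in C([t,T];\mathcal P)$ ranges over an $L^2$-bounded set.
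\end{itemize}
\end{Assumption}

Assumption~\ref{ass:main} is in force throughout, except in Subsection~\ref{sec:nonconvex}. Its probabilistic conditions hold, with $\mathcal P=\R^r$, if $b$ is Lipschitz, $q$ and $h$ are bounded below, and $\psi$ grows at most linearly. It also admits quadratic features, for example $b=h=0$, $q=x^2$, $\psi=(x,x^2)$ and $F=\frac12|m|^2$, with $\mathcal P=\R\times(-1,\infty)$. No convexity in the state is required. The two classifications use one more assumption, namely that the mean is among the coupled averages.

\begin{Assumption}\label{ass:mean}
The coordinates $x_1,\ldots,x_d$ belong to $\SPAN(1,\psi)$.
\end{Assumption}

Controls are understood in the weak sense and are square integrable. By the logarithmic transformation~\cite{FS,Leonard}, the optimal centralized cost from $\mathbf x=(x^1,\ldots,x^n)$ is
\begin{equation}\label{eq:Vn}
V^n(t,\mathbf x)=-\log\E\Big[\exp\Big(-\sum_i\Phi^0_t(X^i)-n\int_t^TF_s\Big(\frac1n\sum_i\psi(X^i_s)\Big)ds\Big)\Big],
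\end{equation}
where the $X^i$ are independent uncontrolled diffusions started at $x^i$. It is finite by the convexity of $F_s$ and Assumption~\ref{ass:main}(c). The optimal action of agent $i$ is $-\nabla_{x^i}V^n(t,\mathbf x)$.

\subsection{Infinite-population model}

Call $p\in C([t,T];\mathcal P)$ a \emph{price}, and extend it as a constant before $t$ when needed. Define
\begin{equation*}
v^p(t,x):=-\log\E^b_{t,x}[e^{-\Phi^p_t}],\qquad \Psi^p_{t,s}(x):=\E^{[p]}_{t,x}[\psi(X_s)],
\end{equation*}
where $\E^{[p]}_{t,x}$ refers to the path law with density proportional to $e^{-\Phi^p_t}$. This is the optimal law of a single agent who pays the price $p$ for its features. Its value function satisfies
\begin{equation}\label{eq:HJB}
\partial_tv^p+\tfrac12\Delta v^p+b\cdot\nabla v^p-\tfrac12|\nabla v^p|^2+q+p_t\cdot\psi=0 .
\end{equation}
Assumption~\ref{ass:main}, the Cauchy--Schwarz inequality and Jensen's inequality give uniform integrability and justify differentiation under the expectation. We record the consequences.
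\begin{itemize}
\item[(R1)] The value $v^p(t,x)$ and the path $\Psi^p_{t,\cdot}(x)$ are smooth in $p$ for the supremum norm, and continuous under $L^2$ convergence of prices. For bounded $x$ and $L^2$-bounded prices, these paths are bounded and equicontinuous, uniformly in $t$. The first two derivatives of $v^p(t,x)$ in a direction $\delta$ are
\begin{equation}\label{eq:deriv}
\big(\delta,\Psi^p_{t,\cdot}(x)\big)\qquad\text{and}\qquad-\VAR^{[p]}_{t,x}\Big(\int_t^T\delta_s\cdot\psi(X_s)ds\Big).
\end{equation}
\item[(R2)] If $p_\theta$ is smooth in a parameter $\theta$, then $v^{p_\theta}(t,x)$ is \emph{regular} for $t<T$. This means that it is smooth in $(\theta,x)$, and that all these derivatives and their first derivatives in $t$ are jointly continuous. Indeed, $e^{-v^{p_\theta}}$ and its $\theta$-derivatives are locally bounded Feynman--Kac solutions of linear parabolic equations whose coefficients are smooth in $x$ and continuous in $t$, so interior estimates apply~\cite{Krylov}.
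\end{itemize}

\begin{Lemma}\label{lem:price}
For $t<T$ and $\mu\in\mathcal M$, there is a unique price $p=p[t,\mu]$ with $p_s=\nabla F_s(\langle\mu,\Psi^p_{t,s}\rangle)$ on $[t,T]$. For any continuous path $m'$ in $\mathcal K$ and $p'_s:=\nabla F_s(m'_s)$,
\begin{equation}\label{eq:stab}
\|p-p'\|\le L\,\|\langle\mu,\Psi^{p'}_{t,\cdot}\rangle-m'\| .
\end{equation}
The price is smooth in the weights of $\mu$. Its derivative along a signed measure $\rho$ of zero mass on the support of $\mu$ is $\Lambda\langle\rho,\Psi^p_{t,\cdot}\rangle$, where $\Lambda$ is a linear operator with $(e,\Lambda e)>0$ for all $e\ne0$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:price}.
\end{proof}

In the infinite-population problem, a representative agent starts from $\mu$, and $\bar\psi_s$ is replaced by $\E[\psi(x_s)]$. Bounding $F_s$ from below by its tangent at $\langle\mu,\Psi^p_{t,s}\rangle$ shows that the single-agent solution for $p=p[t,\mu]$ is optimal. The optimal control law at time $t$ is therefore
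\begin{equation*}
\gamma_t(x,\mu):=-\nabla v^{p[t,\mu]}(t,x).
\end{equation*}

\subsection{Information structure}

Given $\phi:\R^d\to\R^f$, the deep state is $\bar\phi(\mathbf x):=\frac1n\sum_i\phi(x^i)$. The designer may choose $\phi$ freely, and it need not be related to $\psi$. We say that \emph{deep-state sharing} (DSS) with $\phi$ is optimal for $n$ agents if there are functions $g^i_t$ with
\begin{equation}
-\nabla_{x^i}V^n(t,\mathbf x)=g^i_t\big(x^i,\bar\phi(\mathbf x)\big)\qquad\text{for all } i,\ t<T,\ \mathbf x. \tag{DSS}
\end{equation}
As in~\cite{AA}, these laws are memoryless. They may depend on $n$, and no regularity is imposed on them.

For the infinite population, we allow more general signals. A \emph{statistic} is any map $S:\mathcal M\to\R^f$ that is continuous in the weights when the support is fixed. Examples are $\mu\mapsto\langle\mu,\phi\rangle$ and the output of any neural network that alternates continuous local layers with averages. A statistic is \emph{sufficient at time $t$} if $S(\mu)=S(\mu')$ implies $\gamma_t(\cdot,\mu)=\gamma_t(\cdot,\mu')$. The team is \emph{finite-dimensional on an interval $I$} if, for some $f$, every $t\in I$ admits a sufficient statistic with values in $\R^f$. This statistic may change arbitrarily with $t$.

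\subsection{Problem statement}

\begin{Problem}\label{prob:stat}
Determine the teams that are finite-dimensional.
\end{Problem}

\begin{Problem}\label{prob:dss}
Determine the teams for which DSS, with some $\phi$ independent of $n$ and $t$, is optimal for arbitrarily large populations.
\end{Problem}

\subsection{Main challenges and contributions}

The first difficulty is that the cost is fixed. The prices that actually occur form a thin set, so the price in~\eqref{eq:HJB} cannot be treated as a free input. Without convexity, a cost can in fact be tuned to make a nonpolynomial feature sufficient (Subsection~\ref{sec:nonconvex}). The second difficulty is that the value functions form a manifold that may be curved, so the span of the required deep states has no evident closure property. We handle the first by a maximal-rank argument and the second by the positivity of a variance. The contributions are as follows.
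\begin{enumerate}
\item Under Assumption~\ref{ass:main}, a team with a nonquadratic feature is not finite-dimensional on any open time interval (Theorem~\ref{thm:quadratic}).
\item Under Assumptions~\ref{ass:main} and~\ref{ass:mean}, Problem~\ref{prob:stat} is solved for drifts that are linear plus a gradient (Theorem~\ref{thm:stat}).
\item Under the same assumptions, Problem~\ref{prob:dss} is solved for all drifts and all $C^1$ maps $\phi$ (Theorem~\ref{thm:dss}). The two problems have different answers, even for linear dynamics (Corollary~\ref{cor:linear}).
\end{enumerate}

\section{Main results with an arbitrary statistic}\label{sec:stat}

\subsection{A chart for the value functions}

For a price $p$, define a space of functions of $x$ by
\begin{equation*}
N(t,p):=\SPAN\big(1,\ \Psi^p_{t,s}:\ t\le s\le T\big).
\end{equation*}
It contains the components of $\psi=\Psi^p_{t,t}$. Call a price \emph{attainable at $t$} if it is an $L^2$ limit of prices $p[t,\mu]$ with $\mu\in\mathcal M$.

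\begin{Lemma}\label{lem:rank}
\begin{itemize}
\item[(i)] If $t<t'<T$, the restriction of $p[t,\mu]$ to $[t',T]$ is attainable at $t'$.
\item[(ii)] If a statistic with values in $\R^f$ is sufficient at $t$, then $\dim N(t,p)\le f+1$ for every attainable $p$.
\item[(iii)] If $\mu\mapsto\langle\mu,\phi\rangle$ is sufficient at $t$, then $N(t,p)\subseteq\SPAN(1,\phi)$ for every attainable $p$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Let $p=p[t,\mu]$, and let $\nu$ be the law of the optimal state at time $t'$. The Markov property gives $\langle\mu,\Psi^p_{t,s}\rangle=\langle\nu,\Psi^p_{t',s}\rangle$ for $s\ge t'$. By the law of large numbers in $L^2([t',T])$, there are $\nu_j\in\mathcal M$ with $\langle\nu_j,\Psi^p_{t',\cdot}\rangle\to\langle\nu,\Psi^p_{t',\cdot}\rangle$. Then $p[t',\nu_j]\to p$ by~\eqref{eq:stab}.

(ii) Suppose that $\dim N(t,p)\ge k+1$. Choose points $a_0,\ldots,a_k$ such that evaluation at them maps $N(t,p)$ onto $\R^{k+1}$. By (R1), this property survives small $L^2$ changes of $p$. We may thus assume that $p=p[t,\mu]$. By~\eqref{eq:stab}, we may also add small masses to $\mu$ so that it charges every $a_j$. Put
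\begin{equation*}
\rho_j:=\delta_{a_j}-\delta_{a_0},\qquad \mu_\theta:=\mu+\sum_{j=1}^k\theta_j\rho_j,\qquad p_\theta:=p[t,\mu_\theta].
\end{equation*}
The paths $e_j:=\langle\rho_j,\Psi^p_{t,\cdot}\rangle$ are linearly independent, since no nonzero combination of the $\rho_j$ annihilates $N(t,p)$. By~\eqref{eq:deriv} and Lemma~\ref{lem:price},
\begin{equation}\label{eq:jac}
\partial_{\theta_l}\langle\rho_j,v^{p_\theta}(t,\cdot)\rangle\big|_{\theta=0}=(e_j,\Lambda e_l),
\end{equation}
and this matrix is invertible. The numbers $\langle\rho_j,v^{p_\theta}(t,\cdot)\rangle$ are determined by $\gamma_t(\cdot,\mu_\theta)$, and hence by the statistic. Thus $\theta\mapsto S(\mu_\theta)$ is a continuous injection near $0\in\R^k$, and $k\le f$ by invariance of domain.

(iii) Let $\rho$ be a finitely supported signed measure that annihilates $1$ and $\phi$. We claim that $e:=\langle\rho,\Psi^p_{t,\cdot}\rangle$ vanishes. By continuity, it is enough to consider $p=p[t,\mu]$, where $\mu$ charges the support of $\rho$. The control law is constant along $\mu+\varepsilon\rho$, so $(e,\Lambda e)=0$ as in~\eqref{eq:jac}, and $e=0$. A function annihilated by all such $\rho$ belongs to $\SPAN(1,\phi)$.
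\end{proof}

By~\eqref{eq:stab} with $m'\equiv\psi(0)$, there is a constant $R$ such that $\|p[t,\delta_0]\|<R$ for all $t$. From now on, $\psi$ is not constant.

\begin{Lemma}\label{lem:chart}
Let the team be finite-dimensional on an open interval $I\subseteq(0,T)$. There are a set $\mathcal O=(t_0,t_0+\varepsilon)\times\{\theta\in\R^k:|\theta|<\varepsilon\}$, whose times lie in $I$, and a smooth family of prices $p_\theta$ on $[t_0,T]$ with $\|p_\theta\|<R$, with the following property. For every $(t,\theta)\in\mathcal O$, the price $p_\theta$ is attainable at $t$, and with $v(t,\theta,x):=v^{p_\theta}(t,x)$, the functions
\begin{equation}\label{eq:basis}
1,\ \partial_{\theta_1}v,\ \ldots,\ \partial_{\theta_k}v
\end{equation}
form a basis of $N_{t,\theta}:=N(t,p_\theta)$.
\end{Lemma}

\begin{proof}
Let $k+1$ be the largest value of $\dim N(t,p)$ over $t\in I$ and attainable $p$ with $\|p\|<R$. It is finite by Lemma~\ref{lem:rank}(ii). Apply the construction in the proof of that statement at a maximizer, and call its time $t_0$. For small $\varepsilon$, we have $\|p_\theta\|<R$, and the matrix $\langle\rho_j,\partial_{\theta_l}v(t,\theta,\cdot)\rangle$ remains invertible on $\mathcal O$. Hence the functions~\eqref{eq:basis} are independent. By Lemma~\ref{lem:rank}(i) and maximality, $\dim N_{t,\theta}\le k+1$. By~\eqref{eq:deriv}, the functions~\eqref{eq:basis} belong to $N_{t,\theta}$, because a finite-dimensional space is closed under pointwise limits.
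\end{proof}

Fix such a chart. Define the closed-loop drift, its generator and the curl of the drift by
\begin{equation*}
\beta:=b-\nabla v,\qquad D:=\partial_t+\tfrac12\Delta+\beta\cdot\nabla,\qquad \omega_{ij}:=\partial_ib_j-\partial_jb_i=\partial_i\beta_j-\partial_j\beta_i .
\end{equation*}
We will use the identities
\begin{align}
D\,\partial_{\theta_j}v&=-\partial_{\theta_j}p_\theta(t)\cdot\psi,\label{eq:lin}\\
\tfrac12\partial_i|\beta|^2&=\beta\cdot\nabla\beta_i+\textstyle\sum_j\omega_{ij}\beta_j,\label{eq:curl}
\end{align}
where the first is the derivative of~\eqref{eq:HJB}. A \emph{section} is a regular function $\chi(t,\theta,x)$ with $\chi(t,\theta,\cdot)\in N_{t,\theta}$ on $\mathcal O$. Its coefficients in the basis~\eqref{eq:basis} are regular, as is seen by evaluating at $a_0,\ldots,a_k$. Finally, let $\mathcal A:=\bigcap_{(t,\theta)\in\mathcal O}N_{t,\theta}$. This space contains $1$ and the components of $\psi$.

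\begin{Lemma}\label{lem:bracket}
\begin{itemize}
\item[(i)] If $\chi$ is a section, then $D\chi\in N_{t,\theta}$ on $\mathcal O$.
\item[(ii)] Every member of $\mathcal A$ is quadratic.
\item[(iii)] Under Assumption~\ref{ass:mean}, each $\beta_i$ is a section, and $\omega_{ij}\in\mathcal A$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Expand $\chi$ in the basis~\eqref{eq:basis} and use~\eqref{eq:lin}.

(ii) Let $g,g'\in\mathcal A$. Write $g=c_0+Yv$, where $Y=\sum_jc_j(t,\theta)\partial_{\theta_j}$. Since $g$ does not depend on $\theta$,
\begin{equation*}
Y\partial_{\theta_l}v=-\partial_{\theta_l}c_0-\sum_j(\partial_{\theta_l}c_j)\,\partial_{\theta_j}v\in N_{t,\theta}.
\end{equation*}
Hence $Y$ maps sections into $N_{t,\theta}$. By (i), $Dg'=\frac12\Delta g'+(b-\nabla v)\cdot\nabla g'$ is a section. Therefore
\begin{equation*}
YDg'=-\nabla(Yv)\cdot\nabla g'=-\nabla g\cdot\nabla g'
\end{equation*}
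belongs to every $N_{t,\theta}$, and thus to $\mathcal A$. Proposition~\ref{prop:gamma} now applies.

(iii) By (i), $\beta_i=Dx_i$ is a section. Write $\beta_i=c_i+Y_iv$, where $c_i$ is constant in $x$ and $Y_i$ is a vector field in $\theta$. Then $Y_i\beta_j=-\partial_j\beta_i$, so $[Y_i,Y_j]v=\omega_{ij}$ up to a constant in $x$. The commutator is again a vector field in $\theta$, which gives $\omega_{ij}\in N_{t,\theta}$.
\end{proof}

\subsection{Solution of Problem~\ref{prob:stat}}

\begin{Theorem}\label{thm:quadratic}
Let Assumption~\ref{ass:main} hold. If the team is finite-dimensional on some open interval, then every component of $\psi$ is quadratic.
\end{Theorem}
\begin{proof}
There is nothing to prove if $\psi$ is constant. Otherwise, the components of $\psi$ belong to $\mathcal A$, and Lemma~\ref{lem:bracket}(ii) applies.
\end{proof}

Define the potential $\eta:=q+\frac12|b|^2+\frac12\DIV b$.

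\begin{Theorem}\label{thm:stat}
Let Assumptions~\ref{ass:main} and~\ref{ass:mean} hold, and let $b(x)=Ax+\nabla g(x)$ for a matrix $A$ and a smooth function $g$. The following are equivalent:
\begin{itemize}
\item[(a)] the team is finite-dimensional on some open interval;
\item[(b)] $\psi$ and $\eta$ are quadratic;
\item[(c)] every $t<T$ admits a sufficient statistic of dimension $d(2d+3)$.
\end{itemize}
\end{Theorem}

\begin{proof}
We have $b^g=Ax$ and $q^g=\eta-\frac12|Ax|^2-\frac12\TR A$. By~\eqref{eq:gauge},
\begin{equation}\label{eq:kernel}
e^{-v^p(t,x)}=e^{-g(x)}\int K^p(x,x')\,e^{g(x')-h(x')}dx'.
\end{equation}
Here $K^p$ is the transition density of $dX=AXds+dw$ from $t$ to $T$, multiplied by the expectation of $\exp(-\int_t^T(q^g+p_s\cdot\psi)(X_s)ds)$ over the bridge from $x$ to $x'$.

Assume (a). The features are quadratic by Theorem~\ref{thm:quadratic}. Equation~\eqref{eq:HJB} can be written as $\partial_tv=\frac12\DIV\beta+\frac12|\beta|^2-\eta-p_\theta\cdot\psi$. Since $\omega$ is constant, differentiating in $x_i$ and using~\eqref{eq:curl} gives
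\begin{equation*}
D\beta_i=\partial_i\eta+p_\theta\cdot\partial_i\psi-\sum_j\omega_{ij}\beta_j .
\end{equation*}
By Lemma~\ref{lem:bracket} and Assumption~\ref{ass:mean}, every term other than $\partial_i\eta$ lies in $N_{t,\theta}$. Hence $\partial_i\eta\in\mathcal A$, and $\eta$ is a polynomial of degree at most three.

Suppose that $\eta^{(3)}(e)<0$ for some vector $e$. Fix a nonzero smooth function $\kappa\ge0$ on $[t,T]$ that vanishes at both ends. For large $\ell$, the paths within distance one of $x+\ell\kappa_se$ have probability at least $e^{-C\ell^2}$, by the Cameron--Martin formula. They end in a fixed ball, and their weight in~\eqref{eq:kernel} is at least $e^{c\ell^3}$, with $c>0$. The right-hand side of~\eqref{eq:kernel} is then infinite, contrary to Assumption~\ref{ass:main}(c). Since $\eta^{(3)}$ is odd, it vanishes, and (b) holds.

Assume (b). The bridge is a centered Gaussian process plus a path that is linear in $(x,x')$, and the exponent is a quadratic functional of it. By Gaussian integration, $K^p$ is either infinite everywhere or the exponential of a quadratic polynomial on $\R^{2d}$. The first case is excluded because $v^p$ is finite. By~\eqref{eq:kernel}, the $d(2d+3)$ nonconstant coefficients of $\log K^p$ determine $\nabla v^p(t,\cdot)$. They are continuous in $p$, since $K^p(x,x')$ is finite, convex and lower semicontinuous on the open set of prices. Evaluating them at $p[t,\mu]$ gives (c). Clearly, (c) implies (a).
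\end{proof}

\begin{Remark}
Every scalar drift is a gradient, so for $d=1$ the drift in Theorem~\ref{thm:stat} is arbitrary. Note also that the terminal cost does not appear in condition (b).
\end{Remark}

\section{Main results with deep-state sharing}\label{sec:dss}

\subsection{From finite to infinite populations}

\begin{Lemma}\label{lem:limit}
If $\phi$ is $C^1$ and DSS with $\phi$ is optimal for infinitely many $n$, then $\mu\mapsto\langle\mu,\phi\rangle$ is sufficient at every $t<T$.
\end{Lemma}

\begin{proof}
Fix $t$ and $\mu$, and put $p=p[t,\mu]$ and $m_s=\langle\mu,\Psi^p_{t,s}\rangle$. Say that a sequence of configurations $\mathbf x^-=(x^2,\ldots,x^n)$ \emph{represents} $\mu$ if its points lie in a fixed bounded set and $\sum_{i\ge2}\delta_{x^i}-n\mu$ has bounded total variation. We first show that in this case
\begin{equation}\label{eq:conv}
V^n(t,\xi,\mathbf x^-)-V^n(t,\xi',\mathbf x^-)\to v^p(t,\xi)-v^p(t,\xi'),\qquad \xi,\xi'\in\R^d .
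\end{equation}
Let $B:=\int_t^T\big(F_s(\bar\psi_s)-F_s(m_s)-p_s\cdot(\bar\psi_s-m_s)\big)ds$, so that $0\le B\le\frac L2\|\bar\psi-m\|^2$. By~\eqref{eq:Vn},
\begin{equation*}
V^n(t,\mathbf x)=c_n+\sum_iv^p(t,x^i)-\log\E^{[p]}_{\mathbf x}[e^{-nB}],
\end{equation*}
where $c_n$ does not depend on $\mathbf x$, and the agents are independent with the tilted laws. Independence gives $\E^{[p]}_{\mathbf x}\|\bar\psi-m\|^2=O(1/n)$. By Jensen's inequality, $\E^{[p]}_{\mathbf x}[e^{-nB}]$ is bounded away from zero. Now replace the first path, started at $\xi$, by one started at $\xi'$, and keep the other paths. Marking the new quantities by primes, $nB$ changes by at most
\begin{equation*}
L\big(\|\bar\psi-m\|+\|\bar\psi'-m\|\big)\,\|\psi(X^1)-\psi(X'^1)\|,
\end{equation*}
whose expectation is $O(n^{-1/2})$. This proves~\eqref{eq:conv}.

Next, let $\langle\mu,\phi\rangle=\langle\mu',\phi\rangle$. We construct representing configurations whose sums of $\phi$ agree exactly. After redundant components are dropped, $1,\phi_1,\ldots,\phi_f$ are independent, so the ranges of the Jacobians of $\phi$ span $\R^f$. Hence the map $(a_1,\ldots,a_f)\mapsto\sum_j\phi(a_j)$ is a submersion at some tuple. Bounded perturbations of this tuple can change the sum by any vector of length at most some $\delta>0$.

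Round $(n-1-\ell f)\mu$ and $(n-1-\ell f)\mu'$ to configurations of $n-1-\ell f$ points. Their sums of $\phi$ differ by at most a constant $C$ that is independent of $n$ and $\ell$. Fix an integer $\ell>C/\delta$, append $\ell$ copies of the tuple to both configurations, and perturb the copies in one of them to remove the difference. By (DSS), the two resulting functions $V^n(t,\cdot,\mathbf x^-)$ have the same gradient for infinitely many $n$. By~\eqref{eq:conv}, $\gamma_t(\cdot,\mu)=\gamma_t(\cdot,\mu')$.
\end{proof}

\subsection{Structure of the closed-loop system}

In this subsection, Assumption~\ref{ass:mean} holds and $\mu\mapsto\langle\mu,\phi\rangle$ is sufficient at all times. Fix a chart from Lemma~\ref{lem:chart}, and let $\mathcal V$ be the span of all the spaces $N_{t,\theta}$, $(t,\theta)\in\mathcal O$. By Lemma~\ref{lem:rank}(iii), $\mathcal V$ is finite-dimensional. Consequently, derivatives in $t$ or $\theta$ of $\mathcal V$-valued functions are $\mathcal V$-valued. By Lemma~\ref{lem:bracket}(iii), $\partial_i\partial_{\theta_j}v=-\partial_{\theta_j}\beta_i\in\mathcal V$. Together with $D\beta_i\in\mathcal V$, this gives
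\begin{equation}\label{eq:V}
\partial_i\mathcal V\subseteq\mathcal V,\qquad \beta_i\in\mathcal V,\qquad \beta\cdot\nabla\beta_i\in\mathcal V .
\end{equation}
For $\chi=\partial_{\theta_j}v$, define the variance
\begin{equation*}
G(t,\theta,x):=\VAR^{[p_\theta]}_{t,x}\Big(\int_t^T\partial_{\theta_j}p_\theta(s)\cdot\psi(X_s)ds\Big).
\end{equation*}
By~\eqref{eq:deriv}, $G=(\partial^2_{\theta_j}p_\theta,\Psi^{p_\theta}_{t,\cdot})-\partial^2_{\theta_j}v$, and both terms belong to $\mathcal V$. The first term is a derivative of $v$ in a price direction, so $D$ maps it to $-\partial^2_{\theta_j}p_\theta\cdot\psi$. Differentiating~\eqref{eq:lin} gives $D\partial^2_{\theta_j}v=|\nabla\chi|^2-\partial^2_{\theta_j}p_\theta\cdot\psi$. Therefore
\begin{equation}\label{eq:G}
G\in\mathcal V,\qquad G\ge0,\qquad DG=-|\nabla\chi|^2 .
\end{equation}

\begin{Lemma}\label{lem:poly}
The space $\mathcal V$ consists of polynomials of degree at most four, and $\deg\beta\le3$.
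\end{Lemma}

\begin{proof}
Since the commuting operators $\partial_i$ preserve $\mathcal V$, its members are sums of polynomials times $e^{\zeta\cdot x}$. Let $Z\subset\mathbb C^d$ be the finite set of exponents that occur. Every nonzero $\zeta\in Z$ occurs in $\beta$ at some $(t,\theta)$. Otherwise, it would be absent from $\nabla\partial_{\theta_j}v=-\partial_{\theta_j}\beta$, and hence from $\mathcal V$. Moreover, $\omega$ is quadratic by Lemma~\ref{lem:bracket}. So~\eqref{eq:curl} and~\eqref{eq:V} show that all exponents of $|\beta|^2$ lie in $Z$.

Suppose that $\kappa:=\max_{\zeta\in Z}\operatorname{Re}\zeta\cdot e>0$ for some real vector $e$. For a suitable $(t,\theta)$ and a suitable line $x+\tau e$, we have $\limsup_{\tau\to\infty}\tau^{-1}\log|\beta|=\kappa$. Then $|\beta|^2$ grows at the rate $2\kappa>\kappa$, which is impossible. Thus all exponents are imaginary.

Suppose that $Z\ne\{0\}$, and let $\zeta\in Z$ have the largest length. At some $(t,\theta)$, $\beta$ contains a term $B(x)e^{\zeta\cdot x}$ with a nonzero polynomial vector $B$. The curl of $\beta$ has no such term, so the leading part of $B$ equals $a(x)\zeta$ for a nonzero polynomial $a$. The exponent $2\zeta$ arises in $|\beta|^2$ only as $\zeta+\zeta$. Its coefficient has the leading part $-|\zeta|^2a^2\ne0$, although $2\zeta\notin Z$. Hence $Z=\{0\}$.

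Let $\ell$ be the largest degree of $\beta$ on $\mathcal O$. Since $\nabla\partial_{\theta_j}v=-\partial_{\theta_j}\beta$, the members of $\mathcal V$ have degree at most $\ell+1$. If $\ell\ge1$, some $\partial_i|\beta|^2$ has degree $2\ell-1$, whereas the right-hand side of~\eqref{eq:curl} has degree at most $\ell+2$. Thus $\ell\le3$.
\end{proof}

\begin{Lemma}\label{lem:quad}
Every member of $\mathcal V$ is quadratic.
\end{Lemma}

\begin{proof}
Otherwise, the largest degree in $\mathcal V$ is $\ell\in\{3,4\}$, and it is attained by some $\chi=\partial_{\theta_j}v$ at some point of $\mathcal O$. The corresponding $G$ is nonnegative, so its degree is even and at most $2\ell-4$. Thus $G^{(2\ell-4)}\ge0$. By~\eqref{eq:V} and~\eqref{eq:G}, both $\beta\cdot\nabla\beta_i$ and $\beta\cdot\nabla G+|\nabla\chi|^2$ belong to $\mathcal V$. Their parts of degrees $5$ and $2\ell-2$, respectively, must vanish:
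\begin{equation*}
\beta^{(3)}\cdot\nabla\beta^{(3)}_i=0,\qquad \beta^{(3)}\cdot\nabla G^{(2\ell-4)}=-|\nabla\chi^{(\ell)}|^2 .
\end{equation*}
By the first identity, the integral curves of $\beta^{(3)}$ are the lines $x+\tau\beta^{(3)}(x)$, $\tau\in\R$. Along each of them, $G^{(2\ell-4)}$ is a nonnegative and nonincreasing polynomial in $\tau$, so it is constant. Hence $\nabla\chi^{(\ell)}=0$, a contradiction.
\end{proof}

\begin{Lemma}\label{lem:tri}
For $(t_1,\theta_1)\in\mathcal O$ and $g:=v(t_1,\theta_1,\cdot)$, the triple $(b^g,q^g,\psi)$ is triangular.
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:quad}, $\beta=\beta^{(2)}(x)+Mx+c$, with coefficients that depend on $(t,\theta)$. Let $S_i:=\nabla^2\beta_i$ and $\mathcal U:=\bigcap_i\ker S_i$, and let $\mathcal W$ be the span of the values of $\beta^{(2)}$.

\emph{Step 1: the Hessian of every member of $N_{t,\theta}$ vanishes on $\mathcal W$.} It suffices to consider $\chi=\partial_{\theta_j}v$. Write $G=\frac12x^\intercal Kx+\kappa\cdot x+c'$. Since $G\ge0$, the matrix $K$ is positive semidefinite and $\kappa$ lies in its range. The cubic parts of~\eqref{eq:V} and~\eqref{eq:G} give $\beta^{(2)}\cdot\nabla\beta^{(2)}_i=0$ and $\beta^{(2)}\cdot Kx=0$. Thus $x^\intercal Kx$ is constant along each line $x+\tau\beta^{(2)}(x)$. This forces $K\mathcal W=0$, and hence $\kappa\perp\mathcal W$. The quadratic part of~\eqref{eq:G} now reads
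\begin{equation*}
\tfrac12x^\intercal(\partial_tK)x+Mx\cdot Kx=-|(\nabla^2\chi)x|^2 .
\end{equation*}
For $x\in\ker K$, the nonnegative function $x^\intercal Kx$ of time has an interior minimum, so the left-hand side is zero. Hence $\nabla^2\chi$ vanishes on $\ker K\supseteq\mathcal W$. In particular, $\mathcal W\subseteq\mathcal U$, because $\beta_i\in N_{t,\theta}$.

\emph{Step 2: $\beta^{(2)}$ does not depend on $(t,\theta)$.} Let $\mathsf J(x)$ be its Jacobian, and let $\Pi$ be the orthogonal projection onto $\mathcal U$. The matrix $\mathsf J(x)$ vanishes on $\mathcal U$ and has its range in $\mathcal W\subseteq\mathcal U$. So $\mathsf J=\Pi\mathsf J(\mathbf I-\Pi)$, and $\mathsf J(x)$ is nilpotent. A symmetric nilpotent matrix is zero, so $\mathcal U=\{x:\mathsf J(x)=0\}=\{x:\mathsf J(x)=\mathsf J(x)^\intercal\}$. The difference $\mathsf J-\mathsf J^\intercal$ is determined by $\omega$. Therefore, so are $\mathcal U$ and $\mathsf J=\Pi(\mathsf J-\mathsf J^\intercal)(\mathbf I-\Pi)$.

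\emph{Step 3: the splitting.} By Step 2, $\tilde v:=v-g$ is quadratic. Let $P(t,\theta)$ be its Hessian, so that $M=M_1-P$, where $M_1:=M(t_1,\theta_1)$. Put $\mathcal Z:=\bigcap_{(t,\theta)\in\mathcal O}\ker P(t,\theta)$. The Hessians of the members of $N_{t,\theta}$ are combinations of the matrices $\partial_{\theta_j}P$, so they vanish on $\mathcal Z$. This applies to the $S_i$ and to the Hessians of the features. Equation~\eqref{eq:HJB} becomes
\begin{equation}\label{eq:shift}
\partial_t\tilde v+\tfrac12\Delta\tilde v+b^g\cdot\nabla\tilde v-\tfrac12|\nabla\tilde v|^2+q^g+p_\theta\cdot\psi=0 .
\end{equation}
At $(t_1,\theta_1)$, it gives $q^g=-\partial_t\tilde v-p_\theta\cdot\psi$. Thus $q^g$ is quadratic, and its Hessian vanishes on $\mathcal Z$.

We next show that $\mathcal W\subseteq\mathcal Z$. The cubic part of~\eqref{eq:shift} is $\beta^{(2)}(x)\cdot Px=0$. Translating $x$ by a vector of $\mathcal U$ does not change $\beta^{(2)}(x)$, so $P\mathcal W\perp\mathcal U$. On the other hand, the Hessian of $D\beta_i\in N_{t,\theta}$ is $M^\intercal S_i+S_iM+\sum_lM_{il}S_l$. By Step 1, $S_iM\mathcal W=0$, that is, $M\mathcal W\subseteq\mathcal U$ at every point of $\mathcal O$. Hence $P\mathcal W\subseteq\mathcal U$, and so $P\mathcal W=0$.

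Finally, the quadratic part of~\eqref{eq:shift} gives
\begin{equation*}
\partial_tP+M_1^\intercal P+PM_1-P^2+\sum_l\partial_l\tilde v(0)\,S_l+\nabla^2(q^g+p_\theta\cdot\psi)=0 .
\end{equation*}
Every term except $PM_1$ vanishes on $\mathcal Z$, so $M_1\mathcal Z\subseteq\mathcal Z$. We have shown that the quadratic part of $b^g=\beta(t_1,\theta_1,\cdot)$ takes its values in $\mathcal Z$, that its linear part preserves $\mathcal Z$, and that the Hessians of $b^g$, $q^g$ and $\psi$ vanish on $\mathcal Z$. This is triangularity with $y\in\mathcal Z^\perp$ and $z\in\mathcal Z$.
\end{proof}

\subsection{Solution of Problem~\ref{prob:dss}}

\begin{Theorem}\label{thm:dss}
Let Assumptions~\ref{ass:main} and~\ref{ass:mean} hold. The following are equivalent:
\begin{itemize}
\item[(a)] for some $f$ and some $C^1$ map $\phi:\R^d\to\R^f$, DSS is optimal for infinitely many $n$;
\item[(b)] for some $f$ and some map $\phi:\R^d\to\R^f$, the statistic $\langle\mu,\phi\rangle$ is sufficient at every $t<T$;
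\item[(c)] the triple $(b^h,q^h,\psi)$, obtained from the gauge transformation by the terminal cost, is triangular;
\item[(d)] DSS with $\phi(x)=(x,xx^\intercal)$ is optimal for every $n$.
\end{itemize}
In that case, there are functions $W^n$ such that
\begin{equation}\label{eq:value}
V^n(t,\mathbf x)=\sum_ih(x^i)+W^n\Big(t,\ \sum_iy^i,\ \sum_iy^i(y^i)^\intercal,\ \sum_iz^i\Big).
\end{equation}
\end{Theorem}

\begin{proof}
Statement (d) implies (a), and (a) implies (b) by Lemma~\ref{lem:limit}.

Assume (b). Apply Lemmas~\ref{lem:chart} and~\ref{lem:tri} on the intervals $(T-1/j,T)$. This yields times $t_j\to T$, prices with $\|p_j\|<R$, and functions $g_j=v^{p_j}(t_j,\cdot)$ for which $(b^{g_j},q^{g_j},\psi)$ is triangular. For a fixed initial state $x$, $\Phi^{p_j}_{t_j}\to h(x)$ in probability. By the uniform integrability in Assumption~\ref{ass:main}(c), $g_j\to h$ pointwise. The differences $g_j-g_{j'}$ have quadratic gradients, so they are polynomials of degree at most three. Hence the derivatives of $g_j$ converge as well, and $(b^{g_j},q^{g_j})\to(b^h,q^h)$. Along a subsequence, the orthogonal splittings converge. Triangularity is preserved in the limit, which proves (c).

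Assume (c). A triangular drift does not lead to explosion, so~\eqref{eq:gauge} with $g=h$ can be applied to every agent in~\eqref{eq:Vn}. It follows that $V^n-\sum_ih(x^i)$ is given by~\eqref{eq:Vn} with the drift $b^h$, the running cost $q^h$ and no terminal cost. The exponent is then a functional of the process in Proposition~\ref{prop:equi}, and~\eqref{eq:value} follows. Now let two configurations have the same deep state and the same $i$-th entry. If this entry is replaced in both by any $\xi$, their deep states remain equal. By~\eqref{eq:value}, the difference of the two values of $V^n$ does not depend on $\xi$. The optimal actions of agent $i$ therefore agree, which proves (d).
\end{proof}

For linear dynamics, which are the setting of~\cite{AA}, the two classifications take a simple form.

\begin{Corollary}\label{cor:linear}
Let Assumptions~\ref{ass:main} and~\ref{ass:mean} hold, and let $b(x)=Ax$.
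\begin{itemize}
\item DSS with some $C^1$ map $\phi$ is optimal for infinitely many $n$ if and only if $\psi$, $q$ and $h$ are quadratic.
\item The team is finite-dimensional on some open interval if and only if $\psi$ and $q$ are quadratic.
\end{itemize}
\end{Corollary}

\begin{proof}
If $(b^h,q^h,\psi)$ is triangular, the Jacobian of the quadratic part of $b^h=Ax-\nabla h$ is both nilpotent and symmetric, and hence zero. So $h$ is quadratic, and then so is $q$. The converse holds with $y=x$. The second statement follows from Theorem~\ref{thm:stat}, because $\eta-q$ is quadratic.
\end{proof}

\begin{Remark}
Lemma~\ref{lem:limit} and Theorem~\ref{thm:quadratic} do not use Assumption~\ref{ass:mean}. Under Assumption~\ref{ass:main} alone, one nonquadratic coupling feature therefore implies that DSS with any given $C^1$ map $\phi$ is optimal for at most finitely many $n$.
\end{Remark}

\section{Examples}\label{sec:examples}

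\subsection{A solvable team with nonlinear dynamics}

Let $x=(y,z)\in\R^2$, where $y$ is the load of a machine and $z$ is its wear. Take
\begin{equation*}
b=(0,y^2),\qquad q=2Ty^2,\qquad h=0,\qquad \psi=(y,z),\qquad F(m)=\tfrac12m_1^2+\sqrt{1+m_2^2}.
\end{equation*}
Assumption~\ref{ass:main} holds with $\mathcal P=\R\times(-2,2)$, since $q$ dominates the contribution of $y^2$ to the priced wear. The system is triangular. By~\eqref{eq:value}, sharing the averages of $y$, $y^2$ and $z$ is optimal for every $n$. The curl $\omega_{12}=2y$ is not constant, so no gauge transformation makes the drift linear.

\subsection{Two numbers suffice, but no averages do}

Let $d=1$, $b=q=0$, $\psi=x$, $F(m)=\frac12m^2$, $h=\cos x$ and $T\le1$. By Theorem~\ref{thm:dss}, no fixed finite family of averages is sufficient at all times. Nevertheless, the Cameron--Martin formula gives
\begin{equation*}
\gamma_t(x,\mu)=-c_1-\partial_xv^0(t,x-c_2),\qquad c_1=\int_t^Tp_s\,ds,\qquad c_2=\int_t^T(s-t)p_s\,ds,
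\end{equation*}
where $p=p[t,\mu]$ and $v^0$ is the value at zero price. So the pair $(c_1,c_2)$ is sufficient.

To compute it, put $\tau=T-t$ and $a=\langle\mu,\partial_xv^0(t,\cdot-c_2)\rangle$. The optimal action at zero price is a martingale. Hence the optimal mean satisfies $\dot m_s=-a-\int_s^Tp$, with $p=m$. Solving this linear equation yields
\begin{align*}
c_1&=\langle\mu,x\rangle\tanh\tau-(1-\operatorname{sech}\tau)\,a,\\
c_2&=(1-\operatorname{sech}\tau)\langle\mu,x\rangle-(\tau-\tanh\tau)\,\langle\mu,\partial_xv^0(t,\cdot-c_2)\rangle .
\end{align*}
Since $|\partial_x^2v^0|\le2$ and $\tau-\tanh\tau<\frac14$, the second equation is a contraction in $c_2$. Each iteration is one round of averaging, with a feature chosen from the outcome of the previous round. Thus repeated narrow layers converge geometrically to the optimal strategy, whereas a single layer with fixed features cannot represent it at any width.

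\subsection{Convexity cannot be dropped}\label{sec:nonconvex}

Let $d=1$, $b=q=h=0$ and $\psi=(\sin x,\cos^2x)$. With $\tau=T-t$, take the nonconvex cost $F_t(m)=\frac12m_1^2(1+\tau+\tau^2m_2)$. For any control in the infinite-population problem, with $m=\E[\psi(x_t)]$,
\begin{equation*}
\frac{d}{dt}\big(\tfrac12\tau m_1^2\big)+\tfrac12\E[u_t^2]+F_t(m)=\tfrac12\E\big[(u_t+\tau m_1\cos x_t)^2\big].
\end{equation*}
Hence $u_t=-\tau m_1\cos x_t$ is optimal, and the average of $\sin x$ is sufficient. Theorem~\ref{thm:quadratic} is therefore false without convexity.

\section{Conclusions}\label{sec:conclusion}

For fully actuated agents with matched noise and a strictly convex coupling cost, a finite-dimensional sufficient statistic exists only if the coupling features are quadratic. When the mean is coupled, deep-state sharing is exactly optimal for large populations precisely when a gauge transformation makes the model triangular, and then two moments are enough. Within this class, a gauge transformation and an equivariance are thus necessary for a solution of the kind found in~\cite{AA}. For drifts that are linear plus a gradient, general statistics additionally accommodate arbitrary terminal costs, and nothing else.

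Several cases remain open: the classification without Assumption~\ref{ass:mean}, Theorem~\ref{thm:stat} for drifts with nonconstant curl, unmatched noise, and coupling through the dynamics. Our results also do not address approximate optimality or strategies with memory.

\appendices

\section{Proof of Proposition~\ref{prop:equi}}\label{app:equi}

Let $\mathsf Y$ be the matrix whose rows are the $y^i$, and let $\mathsf U$ be an orthogonal $n\times n$ matrix with $\mathsf U\mathbf 1=\mathbf 1$. The drift of $y$ is affine, so $\mathsf U\mathsf Y$ solves the same equation as $\mathsf Y$, driven by the rotated noise. This noise is again a standard Brownian motion, independent of the noise in $z$. This proves the equivariance.

The sums $\sum_iy^i$ and $\sum_iy^i(y^i)^\intercal$ are unchanged by $\mathsf U$. The sum $\sum_iz^i$ solves a linear equation driven by these two sums and by the sum of the noises in $z$. Finally, suppose that two initial configurations have the same sums. The two matrices $[\mathbf 1\ \ \mathsf Y]$ then have the same Gram matrix, so some such $\mathsf U$ maps one to the other. Hence the two processes of sums have the same law.

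\section{Proof of Proposition~\ref{prop:gamma}}\label{app:gamma}

We use induction on $d$. The case $d=0$ and the case in which $\mathcal A$ contains only constants are trivial.

\emph{Hessians are bounded.} Let $g_\tau$ be a smooth solution of $\partial_\tau g_\tau+\frac12|\nabla g_\tau|^2=0$ on $\R^d$, for $\tau$ in an interval containing zero. Its gradient is constant along characteristics, so
\begin{equation}\label{eq:char}
\nabla g_\tau\big(x+\tau\nabla g_0(x)\big)=\nabla g_0(x).
\end{equation}
Differentiation gives $\nabla^2g_\tau\,(\mathbf I+\tau\nabla^2g_0)=\nabla^2g_0$, and hence $\mathbf I+\tau\nabla^2g_0(x)$ is invertible throughout the interval. For $g_0\in\mathcal A$, the equation is an ordinary differential equation in $\mathcal A$, which is solvable for $|\tau|<\varepsilon$. Thus $\nabla^2g_0$ is bounded by $1/\varepsilon$.

\emph{Bounded members are constant.} For $g\in\mathcal A$, the gradient flow of $g$ is complete, and the operator $\nabla g\cdot\nabla$ preserves $\mathcal A$. Along a flow line, $g$ is therefore a monotone exponential polynomial on $\R$. If it is bounded, it is constant, and $\nabla g=0$.

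\emph{A special member.} There is a nonconstant $g_0\in\mathcal A$ such that either $|\nabla g_0|^2$ is constant or $|\nabla g_0|^2=2g_0$. This is the alternative between nilpotents and idempotents in a real algebra~\cite{KY}. Indeed, if the first case fails, the map $g\mapsto|\nabla g|^2$ induces an even continuous map of the unit sphere of $\mathcal A/\R$ to itself. An even map has even degree, so it has a fixed point (the zero-dimensional sphere being immediate). Scaling this fixed point and adding a constant gives the second case.

\emph{Case 1: $|\nabla g_0|^2=c$.} The solution $g_0-c\tau/2$ exists for all real $\tau$, so $\nabla^2g_0=0$. Let $E\ne0$ be the space of gradients of the affine members of $\mathcal A$, and write $x=(y,z)\in E\oplus E^\perp$. Differentiation along $E$ preserves $\mathcal A$. For any $g\in\mathcal A$, the entries of $\nabla_y^2g$ are bounded members, so they are constant. Thus $g=Q(y)+c(z)\cdot y+g(0,z)$, where $Q$ is a quadratic form. The Hessian bound in $z$ forces $c$ to be affine. The components of $\nabla_yg$ are then affine members of $\mathcal A$, so $c$ is constant by the definition of $E$. It follows that the restrictions $g(0,\cdot)$ satisfy the hypothesis on $E^\perp$. They are quadratic by induction, and so is $g$.

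\emph{Case 2: $|\nabla g_0|^2=2g_0$.} The solution $g_0/(1+\tau)$ exists for all $\tau>-1$, so $g_0$ is convex. Letting $\tau\to-1$ in~\eqref{eq:char} shows that $\pi(x):=x-\nabla g_0(x)$ is a smooth retraction onto the closed convex set $C:=\{g_0=0\}$. Suppose that a linear functional attains its maximum over $C$ at a point $a$. Its composition with $\pi$ is then critical at $a$. The derivative of $\pi$ at $a$ is the identity on the directions of $C$, so the functional is constant on $C$. Hence $C$ has no relative boundary, and it is an affine subspace. The convex function $g_0$ is constant on $C$, so it is invariant under translations along $C$. Therefore $\pi$ is the orthogonal projection onto $C$. After a translation, $g_0=\frac12|y|^2$ for an orthogonal splitting $x=(y,z)$ with a nontrivial $y$-block.

Now $y\cdot\nabla_y$ preserves $\mathcal A$. For $g\in\mathcal A$, the functions $g(e^\tau y,z)$ thus belong to $\mathcal A$ and form an exponential polynomial in $\tau$. Each entry of $(\nabla^2g)(e^\tau y,z)$ is then a bounded exponential polynomial that converges as $\tau\to-\infty$, so it is constant in $\tau$. Hence $\nabla^2g$ does not depend on $y$, and $g(y,z)-g(0,z)$ is quadratic. Moreover, $g(0,z)=\lim_{\tau\to-\infty}g(e^\tau y,z)$ belongs to $\mathcal A$. The members that do not depend on $y$ satisfy the hypothesis in a lower dimension, so they are quadratic by induction. This completes the proof.

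\section{Proof of Lemma~\ref{lem:price}}\label{app:price}

For $\sigma\in[0,1]$, let $m^\sigma[p]:=\sigma\langle\mu,\Psi^p_{t,\cdot}\rangle+(1-\sigma)\psi(0)$, which is a continuous path in $\mathcal K$. Consider the equation
\begin{equation}\label{eq:homotopy}
p=\nabla F(m^\sigma[p]).
\end{equation}
By~\eqref{eq:deriv}, $v^p$ is concave in $p$, so $(p-p',m^\sigma[p]-m^\sigma[p'])\le0$. Let $p$ solve~\eqref{eq:homotopy}, and let $p'=\nabla F(m')$. Since $F_s$ is convex with an $L$-Lipschitz gradient,
\begin{equation*}
L^{-1}\|p-p'\|^2\le(p-p',\,m^\sigma[p]-m')\le(p-p',\,m^\sigma[p']-m').
\end{equation*}
For $\sigma=1$, this proves~\eqref{eq:stab} and uniqueness. With $m'\equiv\psi(0)$, it bounds all solutions of~\eqref{eq:homotopy} in $L^2$, uniformly in $\sigma$. By (R1) and the Arzel\`a--Ascoli theorem, the set of $\sigma$ for which~\eqref{eq:homotopy} is solvable is closed. It contains $\sigma=0$.

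At a solution, the linearization of~\eqref{eq:homotopy} on $C([t,T];\R^r)$ is $\mathbf I+\sigma HC$. Here $H$ is multiplication by $\nabla^2F_s(m^\sigma[p]_s)\succ0$, and $C$ is the covariance operator of the path $\psi(X_\cdot)$ under the tilted law, averaged over $\mu$. The operator $C$ has a continuous kernel, so it is compact, and it is positive semidefinite. Thus $H^{-1}+\sigma C$ is injective, and it is invertible by the Fredholm alternative. By the implicit function theorem, the set of solvable $\sigma$ is also open, so it contains $\sigma=1$. The same theorem gives smoothness in the weights of $\mu$. Differentiating~\eqref{eq:homotopy} at $\sigma=1$ along $\rho$ gives the stated derivative with $\Lambda=(H^{-1}+C)^{-1}$, which satisfies $(e,\Lambda e)>0$ for $e\ne0$.

\end{document}
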